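\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\sinc}{sinc}

\title{On the Exact Order of Regret in Kernelized Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits on a compact subset of $\Real^d$ whose mean reward has bounded norm in a reproducing kernel Hilbert space (RKHS). We give a new algorithm, Polynomial Net Elimination (PNE), and use it to determine the minimax regret up to a constant factor for every stationary kernel with a radially non-increasing spectral density. The regret is $\Theta(T^{(\nu+d)/(2\nu+d)})$ for the Mat\'ern kernel of any smoothness $\nu$, $\Theta(\sqrt{T(\ln T/\ln\ln T)^d})$ for the Squared Exponential kernel, and $\Theta(\sqrt{T(\ln T)^d})$ for the Rational Quadratic kernel. Except for Mat\'ern kernels with $\nu<2$, where the rate was known, these improve the best previous upper bounds by a factor $\sqrt{\ln T}$. The main tool is a new covering theorem for polynomials on arbitrary bounded subsets of $\Real^d$.
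\end{abstract}

\section{Introduction}

Many sequential decision problems ask for the maximum of an unknown function that can only be evaluated with noise, one point at a time. When the points form a continuum, the learner needs structure that lets one evaluation inform it about others. The kernelized bandit model supplies this structure by placing the function in a ball of an RKHS. Its basic question is how much reward must be lost in $T$ rounds.

Answers are usually stated through the maximum information gain $\gamma_T$. \citet{chowdhury}, sharpening \citet{srinivas}, proved a regret bound of order $\gamma_T\sqrt T$ for their IGP-UCB algorithm. Algorithms that collect data in stages reach $\sqrt{T\gamma_T}$ up to logarithmic factors \citep{valko,camilleri,salgia,li}. The sharpest bounds we know of are those of \citet{ma}, who also prove a general lower bound of order $\sqrt{T\gamma_T/\ln T}$. Their upper and lower bounds match for some rough kernels, such as Mat\'ern kernels with $\nu<2$. A gap of $\sqrt{\ln T}$ remains for Mat\'ern kernels with $\nu\ge2$ and for the Squared Exponential and Rational Quadratic kernels. For the last two, it was not known whether regret of smaller order than $\sqrt{T\gamma_T}$ is possible.

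This paper closes these gaps. Its contributions are as follows.
\begin{itemize}
\item We introduce PNE, whose regret is $O(\sqrt{n^dT}+\alpha T)$ whenever the reward function is uniformly within $\alpha$ of a polynomial of degree $n$. The bound has no logarithmic factor, and the coefficient of $\alpha T$ does not grow with $n$. It applies to every kernel and every compact domain.
\item For stationary kernels with a radially non-increasing spectral density, on domains with non-empty interior, we show that PNE is minimax optimal up to a constant that does not depend on the kernel. Its regret is $O(\sqrt{T\gamma_T})$ throughout this class, and $O(\sqrt{T\gamma_T/\ln T})$ for the Squared Exponential and Rational Quadratic kernels.
\item We prove that every bounded set in $\Real^d$ splits into $O((n/\theta)^d)$ pieces, on each of which every polynomial of degree $n$ varies by at most $\theta$ times its supremum norm on the set. This drives the algorithm. It also shows that every compact subset of $\Real^d$ has an optimal polynomial mesh.
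\end{itemize}

\section{Problem Statement}

Let $D\subset\Real^d$ be compact and let $f:D\to\Real$ be unknown. In round $t$ the learner picks $x_t\in D$ and sees $y_t=f(x_t)+\epsilon_t$. There is a filtration $(\cF_t)$ for which $x_t$ is $\cF_{t-1}$-measurable, $\epsilon_t$ is $\cF_t$-measurable, and
\begin{equation}\label{eq:noise}
\E[e^{\lambda\epsilon_t}\mid\cF_{t-1}]\le e^{\lambda^2R^2/2}\qquad\text{for all }\lambda\in\Real.
\end{equation}
The function $f$ lies in the RKHS $H_k(D)$ of a kernel with $k(x,x)\le1$, and $\norm f_k\le B$. The learner knows $k$, $B>0$ and $R>0$. This is the setting of \citet{chowdhury}. We write $\norm g_A=\sup_{x\in A}|g(x)|$, so that $\norm f_D\le B$, and $\norm Z_{L^q}=(\E|Z|^q)^{1/q}$.

\medskip\noindent\textbf{Regret.} Put $f^\star=\sup_Df$, $\Delta(x)=f^\star-f(x)$ and $R_T=\sum_{t\le T}\Delta(x_t)$. The minimax regret $R_T^*$ is the infimum over algorithms of $\sup_{\norm f_k\le B}\E R_T$ under independent $\mathcal N(0,R^2)$ noise. The maximum information gain is
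\[
\gamma_T=\sup_{x_1,\dots,x_T\in D}\tfrac12\ln\det\big(I+[k(x_s,x_t)]_{s,t\le T}\big).
\]
Another fixed regularization parameter would change it by at most a constant factor.

\medskip\noindent\textbf{Regularity Assumptions.} Let $\cP_n$ be the space of real polynomials on $\Real^d$ of total degree at most $n$. We measure the smoothness of a general kernel by
\[
\alpha_n(k)=\sup_{\norm g_k\le1}\ \min_{p\in\cP_n}\norm{g-p}_D .
\]
We call $k$ \emph{stationary} if $k(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}\mu(d\omega)$ for a symmetric probability measure $\mu$ on $\Real^d$. For such a kernel define
\begin{equation}\label{eq:nT}
\cE(n)^2=\int\min\{1,|\omega|/n\}^{2n}\,\mu(d\omega),\qquad
n_T=\min\{n\in\{1,2,\dots\}:\ T\,\cE(n)^2\le n^d\}.
\end{equation}
We call a stationary kernel \emph{spectrally monotone} if $\mu$ has a density $s(|\omega|)$ with $s$ non-increasing on $(0,\infty)$. Every kernel $\E\exp(-V|x-x'|^2/2)$ with a random variable $V>0$ has this property, since its spectral measure is a mixture of centered isotropic Gaussians. This includes the Squared Exponential, Mat\'ern and Rational Quadratic kernels, with any lengthscale.

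Constants $c_d,C_d$ depend only on $d$, and $c_D,C_D,n_D$ depend only on $D$ and its dimension. The constant $c_d=40(d+1)^2$ is fixed throughout.

\section{Algorithm}

\textbf{Design philosophy.} The usual elimination algorithms keep confidence intervals that hold at all arms at once, which costs a logarithm of the number of arms. PNE instead groups the active arms into $O(n^d)$ cells. It needs accurate estimates in only two particular cells, together with accuracy on average over the others. The cells are built from the following notion of net.

\begin{definition}
Let $A\subset\Real^d$ be bounded. A set $X\subset A$ is an \emph{$(n,\theta)$-net} of $A$ if for each $x\in A$ there is $x'\in X$ such that $|p(x)-p(x')|\le\theta\norm p_A$ for all $p\in\cP_n$. We then say that $x'$ \emph{represents} $x$.
\end{definition}

Theorem~\ref{thm:net} provides such nets with at most $(c_dn/\theta)^d$ points, and all nets used below obey this bound.

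\subsection{Polynomial Net Elimination (PNE)}

Phase $\ell$ works at accuracy $h_\ell=2^{-\ell}$. It starts with a finite active set $A_\ell$ and with sets of sampling points $X_0,\dots,X_\ell$, each of size at most
\[
M=2(16c_dn)^d .
\]

\begin{definition}
In phase $\ell$, a \emph{formula} for a linear functional $\Lambda$ on $\cP_n$ is an array $w=(w_{j,z})_{j\le\ell,\,z\in X_j}$ such that $\Lambda(p)=\sum_{j,z}w_{j,z}\,p(z)$ for all $p\in\cP_n$. Its \emph{cost} is $\sum_{j,z}h_j|w_{j,z}|$.
\end{definition}

The algorithm uses two subroutines.
\begin{itemize}
\item \textsc{Cells} takes no samples. It partitions $A_\ell$ into at most $M$ cells and gives each $x\in A_\ell$ a formula $w^x$ for $p\mapsto p(x)$. It does so by arranging nets of $A_\ell$ into a forest, as specified in Appendix~\ref{app:cells}.
\item \textsc{Halve} starts with the candidate set $X_\ell$. While more than one candidate remains, its stage $i=1,2,\dots$ plays each candidate $i^44^\ell$ times in a row and keeps the half (rounded up) with the largest sample means in that stage. It returns the last candidate.
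\end{itemize}
Ties and other free choices are settled by fixed rules. Play stops after $T$ rounds.

\begin{algorithm}[ht]
\caption{Polynomial Net Elimination (PNE)}
\begin{algorithmic}
\STATE \textbf{Input:} horizon $T$, degree $n$, approximation error $\alpha$, scale $S$.
\STATE Divide $\alpha$ and all observed rewards by $S$. Set $\kappa=8+2^d$.
\STATE Let $L$ be the largest integer with $h_L\ge\max\{\alpha,\sqrt{M/T}\}$. If $L<0$, play one arm throughout.
\STATE Let $A_0$ be an $(n,h_L)$-net of $D$, and let $X_0$ be an $(n,1/2)$-net of $A_0$.
\FOR{$\ell=0,\dots,L-1$}
\STATE Run \textsc{Halve} on $X_\ell$ to get $u_\ell$. Run \textsc{Cells} on $A_\ell$.
\STATE \emph{Replay:} for each $j\le\ell$ and $z\in X_j$, play $z$ for $4^j$ new rounds in a row, with mean reward $\bar y_{j,z}$.
\STATE Set $\hat f_\ell(x)=\sum_{j,z}w^x_{j,z}\,\bar y_{j,z}$ for $x\in A_\ell$. In each cell $\Gamma$, pick a maximizer $z_\Gamma$ of $\hat f_\ell$.
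\STATE Keep the cells with $\hat f_\ell(z_\Gamma)\ge\hat f_\ell(u_\ell)-\tau_\ell$, where $\tau_\ell=4\kappa\,2^{(L-\ell)/2}h_\ell$.
\STATE Let $A_{\ell+1}$ be the union of the kept cells, and $X_{\ell+1}=\{z_\Gamma:\Gamma\text{ kept}\}$.
\ENDFOR
\STATE Run \textsc{Halve} on $X_L$ to get $u_L$, and play $u_L$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\noindent\textit{\textbf{Discussion.}} \textsc{Halve} is a version of median elimination \citep{evendar}. Thresholds that tighten as the horizon approaches follow the idea behind MOSS \citep{audibert}. Fresh samples in each phase are standard in staged algorithms \citep{valko,camilleri,li}. What differs here is that the sampling points are spread out, one per cell, and that each formula reuses the sampling points of earlier phases with small weights. The first feature lets an average error bound control the regret. The second keeps the weights bounded in $\ell_1$, so that approximation error is not amplified.

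\section{Main Results}

We first state the covering theorem on which the regret bounds rest.

\begin{theorem}\label{thm:net}
For every non-empty bounded $A\subset\Real^d$, every integer $n\ge1$ and every $\theta\in(0,1]$, the set $A$ has an $(n,\theta)$-net with at most $(c_dn/\theta)^d$ points, where $c_d=40(d+1)^2$.
\end{theorem}

No regularity of $A$ is assumed. This matters because the active sets of PNE are shaped by noise.

An $(n,1/2)$-net $X$ satisfies $\norm p_A\le\norm p_X+\frac12\norm p_A$, and hence
\begin{equation}\label{eq:mesh}
\norm p_A\le2\norm p_X\qquad\text{for all }p\in\cP_n.
\end{equation}
If $A$ has interior points this forces $|X|\ge\dim\cP_n$, so the order $n^d$ is sharp. Sets of size $O(n^d)$ that satisfy such an inequality are called optimal polynomial meshes. They were known to exist for particular classes of sets, including convex bodies \citep{dai} and uniformly perfect subsets of the line \citep{pinasco}. For general compact sets, the best bound we know of was $O((n\ln n)^d)$ \citep{bloom}.

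\subsection{Regret Bound of PNE}

\begin{theorem}\label{thm:pne}
Let $f:D\to\Real$ be any function with $\norm f_D\le B$ and $\norm{f-p_0}_D\le\alpha$ for some $p_0\in\cP_n$, $n\ge1$. Let the noise satisfy \eqref{eq:noise} and let $q\ge1$. Then PNE with $S=B+R\sqrt q$ satisfies
\[
\norm{R_T}_{L^q}\le C_d\Big((B+R\sqrt q)\sqrt{n^dT}+\alpha T\Big).
\]
In particular, this holds with $\alpha=B\alpha_n(k)$ for every kernel $k$, every $n$ and every $f$ with $\norm f_k\le B$.
\end{theorem}

The choice $q=1$ bounds the expected regret. With $q=\ln(e/\delta)$, Markov's inequality shows that $R_T$ is at most $e$ times the right-hand side with probability at least $1-\delta$.

\begin{theorem}\label{thm:stationary}
Let $k$ be stationary, $\norm f_k\le B$ and $\delta\in(0,1)$. With suitable inputs, PNE satisfies
\[
R_T\le C_D\Big(B+R\sqrt{\ln(e/\delta)}\Big)\sqrt{T\,n_T^d}
\]
with probability at least $1-\delta$. With $S=B+R$ it satisfies $\E R_T\le C_D(B+R)\sqrt{Tn_T^d}$. If $k$ is spectrally monotone and $D$ has non-empty interior, then also $n_T^d\le C_D\gamma_T$ for all $T\ge1$.
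\end{theorem}

\noindent\textbf{Improvement over IGP-UCB.} Theorem 3 of \citet{chowdhury} gives, with the dependence on $R$ restored, regret of order $(B+R\sqrt{\gamma_T+\ln(e/\delta)})\sqrt{T\gamma_T}$. For spectrally monotone kernels, Theorem~\ref{thm:stationary} deletes $\gamma_T$ from the first factor and adds no logarithm in its place. It also replaces $\gamma_T$ in the second factor by $n_T^d$, which can be of smaller order.

\medskip\noindent\textit{\textbf{Remark.}} The horizon need not be known. Restart PNE at each time $2^j$ with horizon $2^j$. Since $n_T$ is non-decreasing, the $L^q$ bounds of the runs add up to a constant multiple of the bound for horizon $T$.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $D$ have non-empty interior and let $k$ be spectrally monotone. Whenever $n_T>n_D$, which holds for all large $T$,
\[
c_D\min\{B,R\}\sqrt{T\,n_T^d}\ \le\ R_T^*\ \le\ C_D(B+R)\sqrt{T\,n_T^d}.
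\]
\end{theorem}

\begin{corollary}\label{cor:rates}
Fix $B$, $R$, the kernel, and a compact $D$ with non-empty interior. As $T\to\infty$, the order of $R_T^*$ is given by the last column below.
\end{corollary}

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Kernel & Upper bound of \citet{ma} & Order of $R_T^*$\\
\hline
Mat\'ern, $\nu<2$ & $T^{\frac{\nu+d}{2\nu+d}}$ & $T^{\frac{\nu+d}{2\nu+d}}$\\
Mat\'ern, $\nu\ge2$ & $T^{\frac{\nu+d}{2\nu+d}}\sqrt{\ln T}$ & $T^{\frac{\nu+d}{2\nu+d}}$\\
Squared Exponential & $\sqrt{T(\ln T)^{d+1}/(\ln\ln T)^d}$ & $\sqrt{T(\ln T)^d/(\ln\ln T)^d}$\\
Rational Quadratic & $\sqrt{T(\ln T)^{d+1}}$ & $\sqrt{T(\ln T)^d}$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Comparison with the best known bounds.} The new part of the table is the upper bound in the last three rows. On $[0,1]^d$, the Mat\'ern lower bound is due to \citet{scarlett}. The other two lower bounds are due to \citet{ma}, using the sharp orders of $\gamma_T$ found by \citet{janz}; \citet{iwazaki} had obtained the Squared Exponential lower bound on the sphere. We prove the lower bound in Theorem~\ref{thm:lower} to show that the single quantity $n_T$ is exact over the whole class. In the last two rows $\gamma_T\asymp n_T^d\ln T$ \citep[Table 1]{ma}, so $\sqrt{T\gamma_T}$ is not the minimax rate for these kernels.

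\medskip\noindent\textbf{Comparison with misspecified linear bandits.} Under the hypothesis of Theorem~\ref{thm:pne}, $f$ is a misspecified linear function of $m\asymp n^d$ features. The general theory charges about $\sqrt m\,\alpha T$ for the misspecification \citep{lsw}. Theorem~\ref{thm:pne} removes the factor $\sqrt m$ for polynomial features in a fixed number of variables.

\medskip\noindent\textit{\textbf{Remark.}} These results concern a new algorithm and do not sharpen the analysis of IGP-UCB itself. They are meant for fixed $d$: our proof gives $C_d=(2d)^{O(d)}$. Outside the spectrally monotone class, Theorem~\ref{thm:pne} can be weaker than bounds in terms of $\gamma_T$, for example for a rough kernel of low rank.

\section{Overview of Techniques}

This section explains the arguments and where their ingredients come from. Complete proofs are in the appendix.

\medskip\noindent\textbf{Proof Sketch for Theorem~\ref{thm:net}.} Given a probability measure on a finite set, let $Q$ and $Q^+$ be the reproducing kernels of $\cP_{dn}$ and $\cP_{(d+1)n}$ in its $L^2$ space. If $Q^+(x,x)\le4Q(x,x)$ on the set, then multiplying a polynomial by $Q(x,\cdot)$ shows that the support of the measure is a polynomial mesh. This device is due to \citet{bos}; see also \citet{prymak}. Our main step is to show that such a measure exists on every finite set in general position. We find it by maximizing a \emph{ratio} of two Gram determinants, and read off the inequality from a first-order condition like that of \citet{kiefer}. We use the measure twice. First, points that polynomials can tell apart have kernel functions $Q^+(x,\cdot)$ at a definite angle, which yields a weighted polynomial peaking at each point. Second, every such peak point must belong to a weighted mesh, and this bounds their number.

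\medskip\noindent\textbf{Proof Sketch for Theorem~\ref{thm:pne}.} By duality, Theorem~\ref{thm:net} gives cheap formulas for differences between points of one cell. One new sampling point per cell therefore halves the cost of every formula. Chaining \citep{dudley} bounds the largest estimation error in any given cell by $O(h_\ell)$ in $L^{4q}$. The best active arm survives unless the error is large in its own cell or in that of $u_\ell$. The regret of playing $X_{\ell+1}$ depends only on the root mean square of the errors over cells. So no union bound over cells is taken. The thresholds $\tau_\ell$ make both the exploration cost and the loss from wrong eliminations into geometric series dominated by the last phase.

\medskip\noindent\textbf{Proof Sketch for Theorems~\ref{thm:stationary} and~\ref{thm:lower}.} Taylor expansion of the frequencies below $n$ approximates the unit ball of the RKHS within $\cE(n)$ by polynomials of degree $O(n)$. Conversely, for a spectrally monotone kernel the unit ball contains a bump of width about $1/n$ and height about $\cE(n)$. When low frequencies dominate $\cE(n)$, the bump is a Chebyshev polynomial times a band-limited window. Translates of the bump give the lower bound by the change of measure argument of \citet{scarlett}.

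\medskip\noindent\textbf{Related work.} Confidence bounds for adaptively collected data, on which IGP-UCB relies, are studied further by \citet{whitehouse}, and their limits by \citet{lattimore} and \citet{hu}. Refining a partition near promising arms goes back to Lipschitz bandits \citep{kleinberg}. Reductions from smooth or kernelized bandits to misspecified linear bandits appear in \citet{liu} and \citet{takemori}, with logarithmic or larger losses. \citet{janz} bound the effective dimension by a balance between rank and approximation error of the same form as \eqref{eq:nT}. \citet{paquier} study exact rates over H\"older classes for gradient-free minimization, a problem that they distinguish from the bandit problem.

\section{Conclusion}

For spectrally monotone kernels, the minimax regret of kernelized bandits is of exact order $\sqrt{Tn_T^d}$, and one algorithm attains it for rough and smooth kernels alike. We have not addressed computation: our construction of nets is not efficient, and we report no experiments. An efficient version of PNE, and the optimal dependence on $d$ and on $B/R$, remain open.

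\begin{thebibliography}{99}\small

\bibitem[Audibert and Bubeck(2009)]{audibert} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.

\bibitem[Bloom et~al.(2012)]{bloom} T. Bloom, L. Bos, J.-P. Calvi and N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. \emph{Ann. Polon. Math.}, 106, 2012.

\bibitem[Bos and Vianello(2019)]{bos} L. Bos and M. Vianello. Tchakaloff polynomial meshes. \emph{Ann. Polon. Math.}, 122, 2019.

\bibitem[Camilleri et~al.(2021)]{camilleri} R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. \emph{ICML}, 2021.

\bibitem[Chowdhury and Gopalan(2017)]{chowdhury} S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. \emph{ICML}, 2017. arXiv:1704.00445.

\bibitem[Dai and Prymak(2024)]{dai} F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. \emph{Found. Comput. Math.}, 24, 2024.

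\bibitem[Dudley(1967)]{dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1, 1967.

\bibitem[Even-Dar et~al.(2006)]{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.

\bibitem[Hu and Simchi-Levi(2026)]{hu} H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

\bibitem[Iwazaki(2026)]{iwazaki} S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

\bibitem[Janz et~al.(2026)]{janz} D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.

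\bibitem[Kleinberg et~al.(2008)]{kleinberg} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.

\bibitem[Lattimore(2023)]{lattimore} T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.

\bibitem[Lattimore et~al.(2020)]{lsw} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem[Li and Scarlett(2022)]{li} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. \emph{AISTATS}, 2022.

\bibitem[Liu et~al.(2021)]{liu} Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}, 2021.

\bibitem[Ma and Scarlett(2026)]{ma} C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

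\bibitem[Paquier et~al.(2026)]{paquier} T. Paquier, A. B. Tsybakov, F. Portier and M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.

\bibitem[Pinasco and Venuti(2026)]{pinasco} D. Pinasco and M. V. Venuti. Optimal polynomial meshes beyond geometric boundary regularity via Green sublevels. arXiv:2608.27618, 2026.

\bibitem[Prymak(2021)]{prymak} A. Prymak. Geometric computation of Christoffel functions on planar convex domains. \emph{J. Approx. Theory}, 268, 2021.

\bibitem[Salgia et~al.(2021)]{salgia} S. Salgia, S. Vakili and Q. Zhao. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. \emph{NeurIPS}, 2021.

\bibitem[Scarlett et~al.(2017)]{scarlett} J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.

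\bibitem[Srinivas et~al.(2010)]{srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.

\bibitem[Takemori and Sato(2021)]{takemori} S. Takemori and M. Sato. Approximation theory based methods for RKHS bandits. \emph{ICML}, 2021.

\bibitem[Valko et~al.(2013)]{valko} M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. \emph{UAI}, 2013.

\bibitem[Whitehouse et~al.(2023)]{whitehouse} J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. \emph{NeurIPS}, 2023.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:net}}

Write $m_r=\dim\cP_r=\binom{r+d}{d}\le(r+1)^d$, and let $\Ch_r$ be the Chebyshev polynomial of the first kind of degree $r$. Call a finite set $Y\subset\Real^d$ \emph{generic} if, for each $r$, no non-zero element of $\cP_r$ vanishes at $m_r$ points of $Y$. This requires finitely many determinants to be non-zero, and each is a non-trivial polynomial in the coordinates of the points. So any finite set can be made generic by an arbitrarily small perturbation.

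Fix $n\ge1$ and put $a=m_{dn}$ and $b=m_{(d+1)n}$. Then
\[
1<\frac ba=\prod_{i=1}^d\frac{(d+1)n+i}{dn+i}\le\Big(1+\frac1d\Big)^d<3 .
\]
Let $\phi(x)\in\Real^a$ and $\psi(x)\in\Real^b$ list the monomials of degree at most $dn$ and at most $(d+1)n$. For a weight $\lambda:Y\to(0,\infty)$ and a probability vector $\pi$ on $Y$, set
\[
U(\pi)=\sum_{y\in Y}\pi_y\,\phi(y)\phi(y)^\top,\qquad V(\pi)=\sum_{y\in Y}\pi_y\lambda(y)^2\,\psi(y)\psi(y)^\top .
\]
When both are invertible, define $Q(x,y)=\phi(x)^\top U^{-1}\phi(y)$ and $Q^+(x,y)=\psi(x)^\top V^{-1}\psi(y)$. These are the reproducing kernels of $\cP_{dn}$ in $L^2(\pi)$ and of $\cP_{(d+1)n}$ in $L^2(\lambda^2\pi)$. In particular,
\begin{equation}\label{eq:repro}
\sum_y\pi_yQ(x,y)^2=Q(x,x)\ge1,\qquad
g(x)^2\le Q^+(x,x)\sum_y\pi_y\lambda(y)^2g(y)^2\quad(g\in\cP_{(d+1)n}).
\end{equation}
Both inequalities are Cauchy--Schwarz, the first applied to the constant polynomial $1$.

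\begin{lemma}\label{lem:design}
Let $Y$ be generic with $|Y|\ge b$, and let $\lambda:Y\to(0,\infty)$. There is a probability vector $\pi$ on $Y$, with at most $2m_{2(d+1)n}$ non-zero entries, such that $U(\pi)$ and $V(\pi)$ are invertible and
\[
\lambda(x)^2Q^+(x,x)\le4\,Q(x,x)\qquad\text{for all }x\in Y.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det U(\pi)$ is a linear combination of the products $\prod_{y\in Z}\pi_y$ over the sets $Z\subset Y$ of size $a$. All coefficients are positive, because $Y$ is generic. The same holds for $\det V(\pi)$ with sets of size $b$. Let $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$ be the sorted entries of $\pi$. With constants $K_1,K_2>0$ that do not depend on $\pi$,
\begin{equation}\label{eq:dets}
(\det V)^{1/b}\le K_1\Big(\prod_{i\le b}\pi_{(i)}\Big)^{1/b}\le K_1\Big(\prod_{i\le a}\pi_{(i)}\Big)^{1/a}\le K_2(\det U)^{1/a}.
\end{equation}
So $\det U>0$ whenever $\det V>0$. Define
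\[
J(\pi)=\frac{\det V(\pi)}{(\det U(\pi))^{(b-1)/a}}\quad\text{if }\det V(\pi)>0,\qquad J(\pi)=0\quad\text{otherwise}.
\]
By \eqref{eq:dets}, $J\le K_2^{b-1}(\det V)^{1/b}$, so $J$ is continuous on the whole simplex. It is positive at the uniform vector. Hence it has a maximizer $\pi$, and both matrices are invertible there.

For $x\in Y$, the derivative of $\ln J((1-t)\pi+t\delta_x)$ at $t=0^+$ is at most zero. This says
\[
\lambda(x)^2Q^+(x,x)-b-\frac{b-1}{a}\big(Q(x,x)-a\big)\le0 .
\]
Therefore $\lambda(x)^2Q^+(x,x)\le3Q(x,x)+1\le4Q(x,x)$.

Finally, the entries of $U$ and $V$ are $\pi$-integrals of functions in $\cP_{2dn}+\lambda^2\cP_{2(d+1)n}$. This space contains the constants and has dimension at most $2m_{2(d+1)n}$. By Carath\'eodory's theorem for cones, some probability vector with at most that many non-zero entries has the same integrals. It has the same $U$, $V$, $Q$ and $Q^+$.
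\end{proof}

\begin{lemma}\label{lem:peak}
Let $Y\subset\Real^d$ be finite and $\lambda:Y\to(0,\infty)$. Suppose that each $x\in Y$ has a polynomial $p_x\in\cP_n$ with
\[
\lambda(x)|p_x(x)|>2\lambda(y)|p_x(y)|\qquad\text{for all }y\in Y\setminus\{x\}.
\]
Then $|Y|\le2m_{2(d+1)n}$.
\end{lemma}

\begin{proof}
We may assume $|Y|\ge b$. The strict inequalities survive a small perturbation of the points in which each point keeps its weight and its polynomial. So we may also assume that $Y$ is generic. Take $\pi$ from Lemma~\ref{lem:design} and apply \eqref{eq:repro} to $g=p_x\,Q(x,\cdot)\in\cP_{(d+1)n}$:
\[
\lambda(x)^2p_x(x)^2Q(x,x)^2
\le4Q(x,x)\sum_y\pi_y\lambda(y)^2p_x(y)^2Q(x,y)^2
\le4Q(x,x)^2\max_{y:\,\pi_y>0}\lambda(y)^2p_x(y)^2 .
\]
If $\pi_x=0$, this contradicts the hypothesis. So every point of $Y$ lies in the support of $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
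Call a finite $Y\subset A$ separated if for any distinct $x,y\in Y$ there is $p\in\cP_n$ with $|p(x)-p(y)|>\theta\norm p_A$. It suffices to show that every separated set has at most $(c_dn/\theta)^d$ points, since a separated set of largest size is then an $(n,\theta)$-net.

Let $Y$ be separated. We may assume $|Y|\ge b$. For each pair of distinct points, fix $p\in\cP_n$ with
\begin{equation}\label{eq:sep}
|p(x)-p(y)|>\theta\norm p_Y .
\end{equation}
From now on we use only these finitely many strict inequalities, so we may perturb $Y$ and assume that it is generic.

Apply Lemma~\ref{lem:design} with $\lambda\equiv1$. The functions $\ve_x=Q^+(x,\cdot)/\sqrt{Q^+(x,x)}$ are unit vectors in $L^2(\pi)$. For $x,y,p$ as in \eqref{eq:sep}, let $g=(p-p(y))\,Q(x,\cdot)\in\cP_{(d+1)n}$. Since $g(y)=0$, we have $\inner g{\ve_y}=0$. Also $\norm g_{L^2(\pi)}\le2\norm p_Y\sqrt{Q(x,x)}$. Hence
\begin{align*}
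|p(x)-p(y)|\,Q(x,x)=|g(x)|
&=\sqrt{Q^+(x,x)}\ \big|\inner g{\ve_x-\inner{\ve_x}{\ve_y}\ve_y}\big|\\
&\le4\norm p_Y\,Q(x,x)\sqrt{1-\inner{\ve_x}{\ve_y}^2}.
\end{align*}
With $\eta=\theta/4$, this and \eqref{eq:sep} give $|\inner{\ve_x}{\ve_y}|\le\sqrt{1-\eta^2}$ for all distinct $x,y\in Y$.

Let $j=\lceil3/\theta\rceil\le4/\theta$ and put
\[
F_x(y)=\Ch_{2j}\bigg(\frac{\inner{\ve_x}{\ve_y}}{\sqrt{1-\eta^2}}\bigg).
\]
Then $|F_x(y)|\le1$ for $y\in Y\setminus\{x\}$, while $F_x(x)=\cosh(2j\operatorname{artanh}\eta)\ge\cosh(3/2)>2$. The polynomial $\Ch_{2j}$ is even, and
\[
\inner{\ve_x}{\ve_y}^2=\frac{Q^+(x,y)^2}{Q^+(x,x)\,Q^+(y,y)} .
\]
So $p_x(y)=Q^+(y,y)^jF_x(y)$ is a polynomial in $y$ of degree at most $n'=2j(d+1)n$. Lemma~\ref{lem:peak}, with degree $n'$ and weight $\lambda(y)=Q^+(y,y)^{-j}$, gives
\[
|Y|\le2\big(4j(d+1)^2n+1\big)^d\le\big(10j(d+1)^2n\big)^d\le(c_dn/\theta)^d.\qedhere
\]
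\end{proof}

\section{Analysis of PNE (Theorem~\ref{thm:pne})}

After dividing by $S$ we have $\norm f_D\le1$ and $R\le q^{-1/2}$. We must show that $\norm{R_T}_{L^q}\le C\kappa(\sqrt{MT}+\alpha T)$. In this appendix $C$ denotes absolute constants.

If $L<0$, then $R_T\le2T\le2(\sqrt{MT}+\alpha T)$. So assume $L\ge0$. Then
\begin{equation}\label{eq:L}
\alpha\le h_L\le1,\qquad M2^L\le\sqrt{MT},\qquad Th_L\le2(\sqrt{MT}+\alpha T).
\end{equation}
For the analysis, let the algorithm finish all its phases even if this takes more than $T$ rounds, with $\epsilon_t=0$ for $t>T$. This preserves \eqref{eq:noise} and can only add regret. All arms played lie in the fixed finite set $A_0$, and each block of plays begins after a bounded stopping time.

\begin{lemma}\label{lem:moment}
Let $\xi$ be the average of the $m$ noise terms that follow a bounded stopping time $t_0$. For every $r\ge2$,
\[
\E[|\xi|^r\mid\cF_{t_0}]^{1/r}\le\sqrt{r/(qm)} .
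\]
The same bound holds conditionally on any smaller $\sigma$-algebra.
\end{lemma}

\begin{proof}
Put $v=1/(qm)$. Iterating \eqref{eq:noise} gives $\E[e^{\lambda\xi}\mid\cF_{t_0}]\le e^{\lambda^2v/2}$. Now use $|\xi|^r\le(r/(e\lambda))^r(e^{\lambda\xi}+e^{-\lambda\xi})$ with $\lambda=\sqrt{r/v}$. The conditional moment is at most $2(rv/e)^{r/2}\le(rv)^{r/2}$. The last claim is the tower property.
\end{proof}

\subsection{The cells}\label{app:cells}

We will verify the following invariant for $0\le\ell\le L$.
\begin{quote}
$(\mathrm I_\ell)$\quad $\emptyset\ne X_\ell\subset A_\ell$ and $|X_\ell|\le M$. For each $x\in A_\ell$, the functional $p\mapsto p(x)$ has a formula of cost at most $2h_\ell$.
\end{quote}
Define the seminorm $|p|_\ell=\max_{j\le\ell,\,z\in X_j}|p(z)|/h_j$. For $c\ge0$,
\begin{equation}\label{eq:dual}
\Lambda\text{ has a formula of cost at most }c\iff|\Lambda(p)|\le c\,|p|_\ell\text{ for all }p\in\cP_n .
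\end{equation}
The forward implication is immediate. For the converse, $\Lambda$ defines a functional of norm at most $c$ on the subspace $\{(p(z)/h_j)_{j,z}:p\in\cP_n\}$ of a finite-dimensional $\ell_\infty$ space. Its Hahn--Banach extension is the required formula.

\medskip\noindent\textbf{The subroutine \textsc{Cells}.} Assume $(\mathrm I_\ell)$, and put $\beta=2^{d+1}$. For $i\ge0$, let $N_i$ be an $(n,2^{-i-4})$-net of $A_\ell$, so that $|N_i|\le\frac12M2^{id}$. Choose $i_0\ge0$ with $|A_\ell|\le M2^{i_0d}$. We build a forest from its leaves upward, and label each node by a point of $A_\ell$.

Level $i_0$ has one leaf for each point of $A_\ell$. Given level $i+1$, assign each of its nodes to a point of $N_i$ that represents the node's label. Split the nodes assigned to $z\in N_i$ into groups of size $\beta$, with at most one smaller group. Give each group its own parent at level $i$, labelled $z$. If $\nu_i$ is the number of nodes at level $i$, then by downward induction
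\[
\nu_i\le|N_i|+\nu_{i+1}/\beta\le\tfrac12M2^{id}+M2^{(i+1)d}/2^{d+1}=M2^{id}.
\]
So there are at most $M$ roots. The \emph{cells} are the leaf sets of the trees. Each tree has at most $\beta^{i+1}$ edges between levels $i$ and $i+1$.

By $(\mathrm I_\ell)$ we have $\norm p_{A_\ell}\le2h_\ell|p|_\ell$. If an edge joins a label $z$ at level $i$ to a label $z'$ at level $i+1$, it follows that $|p(z')-p(z)|\le2^{-i-3}h_\ell|p|_\ell$. Using \eqref{eq:dual}, attach to this edge a formula for $p\mapsto p(z')-p(z)$ of cost at most $2^{-i-3}h_\ell$. Attach to each root a formula of cost at most $2h_\ell$ for evaluation at its label. Let $w^x$ be the sum of the formulas of the root and edges on the path to the leaf $x$. The edges of a path cost at most $h_\ell/4$ in total, so $w^x$ is a formula for $p\mapsto p(x)$ of cost at most $\frac94h_\ell$.

\begin{lemma}
The invariant $(\mathrm I_\ell)$ holds for $0\le\ell\le L$, for every realization of the noise.
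\end{lemma}

\begin{proof}
For $\ell=0$, use \eqref{eq:mesh}, \eqref{eq:dual} and $|X_0|\le(2c_dn)^d\le M$. Assume $(\mathrm I_\ell)$. The cell of $u_\ell$ is always kept, so $X_{\ell+1}$ is non-empty. It lies in $A_{\ell+1}$ and has at most $M$ points. For $x$ in a kept cell $\Gamma$, write $p(x)=p(z_\Gamma)+(p(x)-p(z_\Gamma))$. The first term has a formula of cost $h_{\ell+1}$, because $z_\Gamma\in X_{\ell+1}$. The second has the formula $w^x-w^{z_\Gamma}$. The root formula cancels in this difference, so its cost is at most $h_\ell/2=h_{\ell+1}$.
\end{proof}

Let $\cG_\ell$ be the $\sigma$-algebra at the start of the replay in phase $\ell$. The cells, the formulas and $u_\ell$ are $\cG_\ell$-measurable. For a cell $\Gamma$ of this phase, put $W_\Gamma=\max_{x\in\Gamma}|\hat f_\ell(x)-f(x)|$.

\begin{lemma}\label{lem:cell}
Every cell $\Gamma$ of phase $\ell$ satisfies $\E[W_\Gamma^{4q}\mid\cG_\ell]^{1/(4q)}\le\kappa h_\ell$.
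\end{lemma}

\begin{proof}
All norms in this proof are conditional on $\cG_\ell$. Write $\bar y_{j,z}=f(z)+\xi_{j,z}$ and $\xi(w)=\sum_{j,z}w_{j,z}\xi_{j,z}$. Since $w^x$ is exact for $p_0$,
\[
\hat f_\ell(x)-f(x)=\sum_{j,z}w^x_{j,z}(f-p_0)(z)-(f-p_0)(x)+\xi(w^x).
\]
As $h_j\ge h_\ell$, we have $\sum_{j,z}|w^x_{j,z}|\le9/4$. So the first two terms together are at most $\frac{13}4\alpha\le4h_\ell$ in absolute value.

Lemma~\ref{lem:moment} gives $\norm{\xi_{j,z}}_{L^r}\le\sqrt{r/q}\,h_j$. By Minkowski's inequality, $\norm{\xi(w)}_{L^r}$ is at most $\sqrt{r/q}$ times the cost of $w$. The root of the tree of $\Gamma$ therefore contributes at most $4h_\ell$ in $L^{4q}$. Let $Z_i$ be the maximum of $|\xi(w)|$ over the formulas of the edges of this tree between levels $i$ and $i+1$. With $r=4q(i+1)$,
\[
\norm{Z_i}_{L^{4q}}\le\norm{Z_i}_{L^r}\le\beta^{(i+1)/r}\sqrt{r/q}\ 2^{-i-3}h_\ell\le\beta^{1/4}(i+1)2^{-i-2}h_\ell .
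\]
These bounds sum over $i\ge0$ to $\beta^{1/4}h_\ell\le2^dh_\ell$. The total is at most $(8+2^d)h_\ell$.
\end{proof}

\subsection{The halving subroutine}

Define the loss of \textsc{Halve} and the root mean square gap of $X_\ell$ by
\[
H_\ell=\max_{X_\ell}f-f(u_\ell),\qquad G_\ell=\Big(\frac1M\sum_{z\in X_\ell}\Delta(z)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:halve}
We have $\norm{H_\ell}_{L^q}\le10h_\ell$. The plays made by \textsc{Halve} on $X_\ell$ have total regret at most $C4^\ell MG_\ell$.
\end{lemma}

\begin{proof}
Suppose that stage $i$ is played, with candidate set $Y_i$. Let $z^*$ maximize $f$ on $Y_i$, and let $\xi_z$ be the average noise at $z$ in this stage. If $z^*$ is dropped, then every $z\in Y_{i+1}$ has $f(z^*)-f(z)\le|\xi_{z^*}|+|\xi_z|$. Average this over $Y_{i+1}$, which has at least $|Y_i|/2$ points. Whether or not $z^*$ is dropped, we get
\[
\max_{Y_i}f-\max_{Y_{i+1}}f\le|\xi_{z^*}|+\frac2{|Y_i|}\sum_{z\in Y_i}|\xi_z| .
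\]
Conditionally on the start of the stage, each $\xi_z$ has $L^{4q}$ norm at most $2h_\ell/i^2$ by Lemma~\ref{lem:moment}. Summing over stages gives $\norm{H_\ell}_{L^q}\le6h_\ell\sum_ii^{-2}\le10h_\ell$.

When stage $i$ is played, $|Y_i|=\lceil|X_\ell|2^{1-i}\rceil\ge2$, and so $|Y_i|\le4M2^{-i}$. By Cauchy--Schwarz, the regret of the stage is at most $i^44^\ell\sqrt{4M2^{-i}}\,\sqrt M\,G_\ell$. Summing over $i$ proves the second claim.
\end{proof}

\subsection{Gaps of the arms played}

\begin{lemma}\label{lem:gaps}
For $0\le\ell\le L$,
\[
\norm{\Delta(u_\ell)}_{L^q}\le13\kappa h_\ell\qquad\text{and}\qquad\norm{G_\ell}_{L^q}\le54\kappa\,2^{(L-\ell)/2}h_\ell .
\]
\end{lemma}

\begin{proof}
Let $x^*_\ell$ maximize $f$ on $A_\ell$. Put $v_\ell=f(x_\ell^*)$ and $\rho_\ell=v_\ell-f(u_\ell)\ge0$. For $\ell<L$, let $\Gamma^*$ and $\Gamma^u$ be the cells of $x_\ell^*$ and $u_\ell$. Set
\[
U_\ell=W_{\Gamma^*}+W_{\Gamma^u},\qquad F_\ell=\{U_\ell>\tau_\ell\}.
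\]
Both cells are $\cG_\ell$-measurable, so Lemma~\ref{lem:cell} and Markov's inequality give
\[
\Prob[F_\ell\mid\cG_\ell]^{1/q}\le(2\kappa h_\ell/\tau_\ell)^4=\tfrac1{16}\,4^{-(L-\ell)} .
\]
Since $\rho_\ell$ is also $\cG_\ell$-measurable,
\begin{equation}\label{eq:fail}
\norm{\rho_\ell\mathbf 1_{F_\ell}}_{L^q}\le\tfrac1{16}\,4^{-(L-\ell)}\norm{\rho_\ell}_{L^q}.
\end{equation}

The cell $\Gamma^u$ is always kept. Outside $F_\ell$ the cell $\Gamma^*$ is kept too, because
\[
\hat f_\ell(z_{\Gamma^*})\ge\hat f_\ell(x_\ell^*)\ge f(u_\ell)-W_{\Gamma^*}\ge\hat f_\ell(u_\ell)-U_\ell .
\]
In every cell, $f(z_\Gamma)\ge\max_\Gamma f-2W_\Gamma$. Using $\Gamma^*$ outside $F_\ell$ and $\Gamma^u$ on $F_\ell$, we obtain
\begin{equation}\label{eq:rec}
0\le v_\ell-v_{\ell+1}\le\rho_\ell\mathbf 1_{F_\ell},\qquad
\rho_{\ell+1}\le2U_\ell+\rho_\ell\mathbf 1_{F_\ell}+H_{\ell+1}.
\end{equation}
Hence $\norm{\rho_{\ell+1}}_{L^q}\le4\kappa h_\ell+\frac1{16}\norm{\rho_\ell}_{L^q}+10h_{\ell+1}$. As $\rho_0\le2$ and $\kappa\ge10$, induction gives $\norm{\rho_\ell}_{L^q}\le11\kappa h_\ell$ for all $\ell\le L$.

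The set $A_0$ is an $(n,h_L)$-net of $D$, and $\norm{p_0}_D\le1+\alpha\le2$. So $f^\star-v_0\le2\alpha+2h_L\le4h_L$. By \eqref{eq:fail} and \eqref{eq:rec},
\[
\norm{v_0-v_\ell}_{L^q}\le\frac{11\kappa}{16}\sum_{j<L}4^{-(L-j)}h_j\le\kappa h_L .
\]
The first claim follows from $\Delta(u_\ell)=(f^\star-v_0)+(v_0-v_\ell)+\rho_\ell$.

For the second claim, note that $G_0\le2$. A cell $\Gamma$ that is kept in phase $\ell$ has
\[
\Delta(z_\Gamma)\le\Delta(u_\ell)+\tau_\ell+W_{\Gamma^u}+W_\Gamma .
\]
There are at most $M$ cells, so
\[
G_{\ell+1}\le\Delta(u_\ell)+\tau_\ell+W_{\Gamma^u}+\Big(\frac1M\sum_\Gamma W_\Gamma^2\Big)^{1/2},
\]
where the sum runs over \emph{all} cells of phase $\ell$. Conditionally on $\cG_\ell$, Lemma~\ref{lem:cell} and Minkowski's inequality in $L^{2q}$ bound the $L^{4q}$ norm of the last term by $\kappa h_\ell$. Thus
\[
\norm{G_{\ell+1}}_{L^q}\le15\kappa h_\ell+\tau_\ell\le19\kappa\,2^{(L-\ell)/2}h_\ell\le54\kappa\,2^{(L-\ell-1)/2}h_{\ell+1}.\qedhere
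\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pne}]
The set $X_j$ is used in one call of \textsc{Halve} and in $L-j$ replays. In each replay it contributes regret $4^j\sum_{z\in X_j}\Delta(z)\le4^jMG_j$. With Lemma~\ref{lem:halve},
\[
R_T\le\sum_{j=0}^L(C+L-j)\,4^jMG_j+T\Delta(u_L).
\]
By Lemma~\ref{lem:gaps} and \eqref{eq:L},
\[
\norm{R_T}_{L^q}\le54\kappa M2^L\sum_{i\ge0}(C+i)2^{-i/2}+13\kappa Th_L\le C\kappa\big(\sqrt{MT}+\alpha T\big).
\]
Substituting $M=2(16c_dn)^d$ and multiplying by $S$ completes the proof.
\end{proof}

\section{Stationary Kernels (Theorems~\ref{thm:stationary} and~\ref{thm:lower})}

Put $r_D=\max\{1,\operatorname{diam}D\}$. We use the standard description of the RKHS through the feature map $x\mapsto e^{\mathrm i\omega\cdot x}$. On $D$ or on $\Real^d$, it consists of the real functions $g(x)=\int e^{\mathrm i\omega\cdot x}F(\omega)\mu(d\omega)$ with $F\in L^2(\mu)$, and $\norm g_k$ is the least possible $\norm F_{L^2(\mu)}$. So translation preserves the norm on $\Real^d$, and restriction to $D$ does not increase it. If $\mu$ has density $s(|\omega|)$ and $g(x)=\int e^{\mathrm i\omega\cdot x}G(\omega)\,d\omega$ is real, then, with $0/0=0$,
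\begin{equation}\label{eq:rkhs}
\norm g_k^2\le\int\frac{|G(\omega)|^2}{s(|\omega|)}\,d\omega .
\end{equation}

\begin{lemma}\label{lem:approx}
If $k$ is stationary and $n'=\lceil er_D\rceil n$, then $\alpha_{n'}(k)\le\cE(n)$.
\end{lemma}

\begin{proof}
Translate so that $0\in D$. Let $g$ have norm at most $1$, and take a representing $F$ with $\norm F_{L^2(\mu)}\le1$. For $|\omega|\le n$, replace $e^{\mathrm i\omega\cdot x}$ by its Taylor polynomial of degree $n'-1$. On $D$ the error is at most
\[
\frac{(r_D|\omega|)^{n'}}{n'!}\le\Big(\frac{er_D|\omega|}{n'}\Big)^{n'}\le\Big(\frac{|\omega|}n\Big)^n .
\]
For $|\omega|>n$, replace it by $0$, with error $1$. Integrate against $F\,d\mu$ and take the real part. The result is a polynomial of degree less than $n'$, and by Cauchy--Schwarz it is within $\cE(n)$ of $g$ on $D$.
\end{proof}

\begin{lemma}\label{lem:bump}
There is $K\ge1$, depending only on $d$ and $r_D$, with the following property. For every spectrally monotone $k$ and every integer $n\ge2d$, some $g\in H_k(\Real^d)$ satisfies $g(0)=1$, $\norm g_k\le K/\cE(n)$ and
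\[
|g(x)|\le\prod_{i=1}^d\min\Big\{1,\frac K{n|x_i|}\Big\}\qquad\text{for all }x\in[-r_D,r_D]^d .
\]
\end{lemma}

\begin{proof}
Write $\sinc t=(\sin t)/t$. Split $\cE(n)^2=I_1+I_2$ into the integrals over $|\omega|>n$ and $|\omega|\le n$.

\emph{Case 1: $I_1\ge\cE(n)^2/2$.} Let $s_1(\omega)=s(|\omega|+n/2)$ and $Z=\int s_1$. Since $u-n/2\ge u/2$ for $u\ge n$, polar coordinates give $Z\ge2^{1-d}I_1$. Let $\chi$ be the uniform probability density on $[-a,a]^d$, where $a=n/(2\sqrt d)$. Then $G=(s_1*\chi)/Z$ is an even probability density. The support of $\chi$ lies in the ball of radius $n/2$ and $s$ is non-increasing, so $G(\omega)\le s(|\omega|)/Z$.

Let $g(x)=\int e^{\mathrm i\omega\cdot x}G(\omega)\,d\omega$. Then $g$ is real, $g(0)=1$, and $|g(x)|\le\prod_i|\sinc(ax_i)|$, which gives the required decay. By \eqref{eq:rkhs}, $\norm g_k^2\le1/Z\le2^d/\cE(n)^2$.

\emph{Case 2: $I_2\ge\cE(n)^2/2$.} The ball of radius $n$ has volume at most $(2n)^d$, so some $u\in(0,n]$ satisfies
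\begin{equation}\label{eq:u}
(u/n)^{2n}s(u)\ge I_2/(2n)^d .
\end{equation}
Let $m$ be the largest odd integer not exceeding $n/(2d)$, so that $m\ge n/(6d)$. Put $a=u/(m\sqrt d)$ and
\[
\varphi(t)=(-1)^{(m-1)/2}\,\frac{\Ch_m(t/r_D)}{mt/r_D}\,\sinc(at)^m,\qquad g(x)=\prod_{i=1}^d\varphi(x_i).
\]
We have $(-1)^{(m-1)/2}\Ch_m(\sin\vartheta)=\sin m\vartheta$ and $|\sin m\vartheta|\le\min\{1,m|\sin\vartheta|\}$. So $\varphi(0)=1$, and $|\varphi(t)|\le\min\{1,r_D/(m|t|)\}$ for $|t|\le r_D$. This gives the required decay.

For $|t|>r_D$, use $|\Ch_m(t/r_D)|\le(2|t|/r_D)^m$, $|\sinc(at)|\le1/(a|t|)$ and $2/(r_Da)\le n/u$. Since $n/u\ge1$, we find that for all real $t$,
\[
|\varphi(t)|\le(n/u)^m\min\{1,r_D/(m|t|)\}.
\]
Consequently
\[
\int_{\Real^d}g^2\le(n/u)^{2md}(4r_D/m)^d\le(n/u)^{2n}(24dr_D/n)^d .
\]
The function $\varphi$ is square integrable and entire of exponential type at most $ma=u/\sqrt d$. By the Paley--Wiener theorem, $g(x)=\int e^{\mathrm i\omega\cdot x}G(\omega)\,d\omega$ with $G$ supported in $\{|\omega|\le u\}$. There $s(|\omega|)\ge s(u)$. Now \eqref{eq:rkhs}, Plancherel's identity and \eqref{eq:u} give
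\[
\norm g_k^2\le\frac1{s(u)}\int g^2\le\frac{(48dr_D)^d}{I_2}\le\frac{2(48dr_D)^d}{\cE(n)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:stationary} and~\ref{thm:lower}]
\emph{Upper bounds.} Run PNE with degree $\lceil er_D\rceil n_T$ and $\alpha=B\cE(n_T)$. Lemma~\ref{lem:approx} shows that Theorem~\ref{thm:pne} applies, and $\alpha T\le B\sqrt{Tn_T^d}$ by \eqref{eq:nT}. The choices $q=\ln(e/\delta)$ and $q=1$ give all the upper bounds on regret.

\emph{A family of bumps.} Now let $k$ be spectrally monotone, and let $D$ contain an axis-parallel cube of side $\ell_D\in(0,1]$. Since $\cE(n)>0$ for every $n$, we have $n_T\to\infty$. Set $n_D=\lceil\max\{2d,16K/\ell_D\}\rceil$ and suppose that $n=n_T-1\ge n_D$. Inside the cube take a grid $Z$ of spacing $\zeta=4K/n$ with $N=\lfloor\ell_D/\zeta\rfloor^d$ points. Then
\[
N\ge4\qquad\text{and}\qquad\Big(\frac{\ell_D}{16K}\Big)^dn_T^d\le N\le n^d .
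\]
By the minimality of $n_T$, we have $N\le n^d<T\cE(n)^2\le T$.

Take $g$ from Lemma~\ref{lem:bump}, and for $z\in Z$ let $g_z=g(\cdot-z)$ on $D$. Then
\begin{equation}\label{eq:family}
g_z(z)=1,\qquad\norm{g_z}_k^2\le K^2T/N,\qquad\sum_{z\in Z}g_z(x)^2\le3^d\quad(x\in D).
\end{equation}
The last bound holds because $\sum_{j\in\mathbb Z}\min\{1,1/(4|t-j|)\}^2\le2+2\sum_{j\ge1}(4j)^{-2}<3$ for real $t$. If $g_z(x)>1/2$, then $|x_i-z_i|<\zeta/2$ for every $i$. So the sets $O_z=\{x\in D:g_z(x)>1/2\}$ are disjoint.

\emph{Lower bound on regret.} Put
\[
\eta=\frac{\min\{B,R\}}{2\cdot3^{d/2}K}\sqrt{\frac NT},\qquad f_z=\eta g_z ,
\]
so that $\norm{f_z}_k\le B$. Fix an algorithm. Let $\Prob_z$ and $\Prob_0$ be the laws of the history under $f_z$ and under the zero function, with $\mathcal N(0,R^2)$ noise. The chain rule for relative entropy and \eqref{eq:family} give
\[
\frac1N\sum_z\mathrm{KL}(\Prob_0\,\|\,\Prob_z)=\frac1{2R^2N}\,\E_0\sum_{t\le T}\sum_zf_z(x_t)^2\le\frac{3^d\eta^2T}{2R^2N}\le\frac18 .
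\]
By the inequalities of Pinsker and Jensen, the total variation distance between $\Prob_0$ and $\Prob_z$ is at most $1/4$ on average over $z$. Let $\Phi_z\in[0,1]$ be the fraction of rounds played in $O_z$. As $\sum_z\Phi_z\le1$,
\[
\frac1N\sum_z\E_z\Phi_z\le\frac1N+\frac14\le\frac12 .
\]
Under $f_z$, each round outside $O_z$ has regret at least $\eta/2$. So some $z$ has $\E_zR_T\ge\eta T/4\ge c_D\min\{B,R\}\sqrt{Tn_T^d}$.

\emph{Comparison with $\gamma_T$.} Let $x_1,\dots,x_{NJ}$ list each point of $Z$ exactly $J=\lfloor T/N\rfloor\ge T/(2N)$ times. Let $\sigma_{t-1}^2$ be the Gaussian process posterior variance after $t-1$ of these points, with unit noise variance. We use the standard identities
\[
\ln\det\big(I+[k(x_s,x_t)]_{s,t}\big)=\sum_t\ln\big(1+\sigma_{t-1}^2(x_t)\big),\qquad
\sigma_{t-1}^2(x)=\sup_{0\ne h\in H_k(D)}\frac{h(x)^2}{\norm h_k^2+\sum_{s<t}h(x_s)^2}.
\]
Taking $h=g_{x_t}$ and using \eqref{eq:family} gives $\sigma_{t-1}^2(x_t)\ge1/((2K^2+3^d)J)$. Since $\ln(1+v)\ge v/2$ on $[0,1]$,
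\[
\gamma_T\ge\gamma_{NJ}\ge\frac N{4(2K^2+3^d)} .
\]
This proves $n_T^d\le C_D\gamma_T$ when $n_T>n_D$. When $n_T\le n_D$, the same inequality follows from $\gamma_T\ge\frac12\ln2$.
\end{proof}

\section{Rates for Specific Kernels (Corollary~\ref{cor:rates})}

By Theorem~\ref{thm:lower}, it suffices to find the order of $n_T$. Here $C\ge1$ may depend on the kernel, $n$ is large, and $\omega$ has law $\mu$. Let $Z$ be a standard Gaussian vector in $\Real^d$, so that $\E|Z|^{2j}\le(d+2j)^j$.

\medskip\noindent\textbf{Mat\'ern.} The spectral density satisfies $s(u)\asymp(1+u)^{-2\nu-d}$. For $n\ge\nu+1$,
\[
\Prob[|\omega|>n]\le\cE(n)^2\le\E\min\{1,|\omega|/n\}^{2\nu+2},
\]
and both sides are of order $n^{-2\nu}$. Hence $n_T\asymp T^{1/(2\nu+d)}$.

\medskip\noindent\textbf{Squared Exponential.} Here $\omega=Z/l$, where $l$ is the lengthscale. So
\[
n^{-2n}\,\Prob[|\omega|\ge1]\le\cE(n)^2\le n^{-2n}\,\E|\omega|^{2n}\le(C/n)^n .
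\]
Thus $\ln(1/\cE(n))\asymp n\ln n$, and $n_T\asymp\ln T/\ln\ln T$.

\medskip\noindent\textbf{Rational Quadratic.} The kernel $(1+|x-x'|^2/(2al^2))^{-a}$ has $\omega=\sqrt VZ$, where $V$ is an independent Gamma variable. So $\E|\omega|^{2j}\le(Cj)^{2j}$ for $j\ge1$. With $j=\lfloor n/(eC)\rfloor\le n$,
\[
\cE(n)^2\le n^{-2j}\,\E|\omega|^{2j}\le e^{-2j}.
\]
In the other direction, $\cE(n)^2\ge\Prob[V>n]\,\Prob[|Z|^2>n]\ge e^{-Cn}$. Thus $\ln(1/\cE(n))\asymp n$, and $n_T\asymp\ln T$. \qed

\end{document}
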